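# Label Powers in Gaussian Multi-Index Models: Polynomial vs. Arbitrary Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which features of a Gaussian multi-index target become visible when the labels are raised to integer powers. Gradient descent with reused batches computes such powers implicitly, whereas the generative exponent is defined through arbitrary transformations of the labels. The two notions are known to agree for single-index polynomials, with no explicit bound on the power. They also agree when polynomials are dense in $L^2$ of the label distribution, but this already fails for a cubic link. In this paper, we prove that they agree for every polynomial link with any number of indices, at every Hermite order. The proof shows that signed tails of Gaussian polynomials cannot oscillate. We then bound the number of powers that are needed. For single-index links of degree at most $q$, the worst case lies between $q-1$ and $2+(q-1)^2/2$. For a fixed number $r$ of indices and a nondegenerate leading form, it lies between $\Omega(q^r)$ and $O(q^{2r})$. As an application, for polynomial targets without a linear component, two gradient steps on one batch weakly recover the whole subspace of generative exponent one.

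## 1 Introduction

A central goal of deep learning theory is to understand how training discovers the few directions of the input that matter for prediction. The standard model for this question is the *Gaussian multi-index model*
$$
x\sim \mathsf N(0,I_d),\qquad z=U^\top x\in\mathbb R^r,\qquad y=g(z)+\xi, \tag{1}
$$
where $U\in\mathbb R^{d\times r}$ has orthonormal columns, $g$ is a link function, and $\xi$ is noise.

The difficulty of finding $U$ depends on how the labels are used. One-pass stochastic gradient descent correlates $y$ with functions of $x$. For $r=1$, its sample complexity is set by the *information exponent*, the lowest positive degree in the Hermite expansion of $g$ [BGJ21]. A general algorithm may first replace $y$ by any function $T(y)$. The lowest degree reachable in this way is the *generative exponent*, which governs statistical query and low-degree lower bounds [DPLB24, DLB25].

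Gradient descent with *reused batches* lies between these two cases. When a sample is seen again, its label has already entered the weights, and expanding the activation produces the powers $y^2,y^3,\dots$. Guarantees for batch reuse are therefore stated through *polynomial* transformations of the labels [DTA+24, ADK+24, LOSW24].

This restriction could matter even for polynomial targets. The cube of a Gaussian is not determined by its moments [Ber88], so a nonzero function of the label can be orthogonal to all of its powers. For single-index polynomials, [LOSW24] showed that some power attains the generative exponent. Their bound on the power comes from compactness and is not explicit. To our knowledge, equality was not known for multi-index polynomials. We therefore ask:

> *Do the powers of the label reveal everything that an arbitrary transformation reveals, for every polynomial target? How many powers are needed? What activation degree does batch reuse require?*

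### 1.1 Contributions

Our answers are as follows.

- We prove that the signed tails $\mathsf E[h(z)\mathbf 1\{g(z)>t\}]$ have an eventually constant sign for all polynomials $g$ and $h$ (Theorem 3).
- We deduce that finitely many label powers reveal the same Hermite tensors as all transformations together. This holds for every polynomial link, and also conditionally on directions that are already known (Theorem 4 and Corollary 5).
- We replace the compactness constant of [LOSW24] by a quadratic upper bound and a linear lower bound. For nondegenerate links with a fixed number $r$ of indices, the worst case is $q^{\Theta(r)}$ (Theorems 6 and 7).
- We characterize the activation degree at which two steps on a reused batch expose the whole first-order subspace (Theorem 10).

## 2 Prior Work

We discuss three related lines of work.

**Label Transformations.** [CM20] learn low-rank polynomials by thresholding the labels. [DPLB24] introduce the generative exponent, and [DLB25] extend it to the generative leap of a multi-index model. [TDD+25] identify the subspace that message passing learns in its first step, which is the space $\mathcal S_1$ below. All of these works allow non-polynomial transformations.

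**Batch Reuse and Label Powers.** [DTA+24] describe directions learned by two steps on one batch in terms of polynomials of the label. [ADK+24] define the polynomial generative exponent. The closest work to ours is [LOSW24], which treats single-index polynomials and links whose label distribution has a complete system of orthogonal polynomials. [MH26] expand the second gradient step of a linear-width network into spikes that carry successive label powers. Label powers also control learning-rate transitions [TME25] and computational thresholds at high noise [DKLM26]. The superorthogonal polynomials of [OSSW24] show that no bound on the power can be independent of the degree.

**Moment Vanishing and Exponential Integrals.** [BB15] prove a quadratic bound for the vanishing of polynomial moments on a bounded interval, where moment determinacy is automatic. Our determinant argument follows the tradition of Shidlovskii's zero lemma [Shi89]. The decomposition of an exponential integral into integrals along half-lines is classical [Pha83]. We combine it with the quasi-analyticity theorem of [MR92].

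### 2.1 Notation

We write $\mathrm{He}_m(z)$ for the Hermite tensor of order $m$, so that $\mathrm{He}_1(z)=z$ and $\mathrm{He}_2(z)=zz^\top-I$. The entrywise product is $\odot$. The letters $C$ and $c$ denote positive constants that may change between lines. We write $A\sim B$ when $A/B\to1$.

## 3 Problem Setting

We work in model (1), so $z\sim\mathsf N(0,I_r)$. For $m\ge1$ and $K\in\mathbb N\cup\{\infty\}$, define
$$
\mathcal S_m=\operatorname{span}\big\{\mathsf E[T(y)\mathrm{He}_m(z)]:\ \mathsf E\,T(y)^2<\infty\big\},\qquad
\mathcal S_m^{(K)}=\operatorname{span}\big\{\mathsf E[y^k\,\mathrm{He}_m(z)]:\ 1\le k\le K\big\}.
$$
Clearly $\mathcal S_m^{(K)}\subseteq\mathcal S_m$. The *generative exponent* is the least $m$ with $\mathcal S_m\neq\{0\}$. The *polynomial generative exponent* is the least $m$ with $\mathcal S_m^{(\infty)}\ne\{0\}$. Our main object is the number of powers needed at order $m$:
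$$
\kappa_m(g)=\inf\big\{K\in\mathbb N:\ \mathcal S_m^{(K)}=\mathcal S_m\big\}.
$$

### 3.1 Conditions

**Condition 1.** *The link $g$ is a nonconstant real polynomial of degree at most $q$. The noise $\xi$ is independent of $x$ and has moments of all orders. It may be zero.*

We assume Condition 1 except in Example 2. The next condition is needed only for the explicit upper bound.

**Condition 2.** *The link has degree exactly $q\geq3$, with leading form $g_q$. There is no nonzero $z\in\mathbb C^r$ such that $g_q(z)=0$ and $\nabla g_q(z)\in\mathbb Cz$.*

Condition 2 holds for every single-index link of degree $q\ge3$. For larger $r$, it holds outside a proper algebraic set of leading forms.

## 4 Expressivity of Label Powers

We begin by recalling the single-index result.

**Proposition 1** ([LOSW24, Proposition 6]). *Let $r=1$. There is a finite $C_q$ such that, for every $g$, some $k\le C_q$ satisfies $\mathsf E[zg(z)^k]\ne0$ if $g$ is not even, and $\mathsf E[(z^2-1)g(z)^k]\neq0$ if $g$ is even.*

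From now on, $C_q$ denotes the least such constant. Growth conditions alone do not imply a result of this kind.

**Example 2.** Let $\nu_\pm$ be Stieltjes' distributions on $(0,\infty)$, with densities proportional to $e^{-t^{1/4}}(1\pm\frac12\sin t^{1/4})$. They are distinct and have the same moments. Let $Q_\pm$ be the increasing maps that push $ze^{-z^2/2}\mathbf 1\{z>0\}dz$ to $\nu_\pm$. Set $g(z)=Q_+(z)$ for $z\ge0$ and $g(z)=Q_-(-z)$ for $z<0$. Then $g$ is continuous, $g(z)=O(1+z^8)$, and
$$
\mathsf E[zT(g(z))]=(2\pi)^{-1/2}\Big(\int T\,d\nu_+-\int T\,d\nu_-\Big).
$$
The noiseless model has generative exponent one, yet $\mathcal S_1^{(\infty)}=\{0\}$.

This example hides its signal in an oscillating tail. Our first theorem shows that polynomials cannot do so, however much cancellation occurs between different regions of $\mathbb R^r$.

**Theorem 3.** *Let $g_i,h_i$ be finitely many real polynomials on $\mathbb R^r$, and let*
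$$
F(t)=\sum_i\mathsf E\big[h_i(z)\mathbf 1\{g_i(z)>t\}\big].
$$
*There is a $t_0$ such that $F$ is strictly positive, strictly negative, or identically zero on $(t_0,\infty)$.*

This leads to our main result.

**Theorem 4.** *For all $q,r,m$ there is a finite $K=K(q,r,m)$ with the following property. Under Condition 1, every polynomial $h$ of degree at most $m$ satisfies*
$$
\mathsf E[h(z)y^k]=0\ \text{ for } 0\le k\le K\quad\Longleftrightarrow\quad \mathsf E[h(z)\mid y]=0\ \text{ almost surely}.
$$
*In particular, $\mathcal S_m^{(K)}=\mathcal S_m$. Moreover, $\kappa_m(g)$ does not depend on the noise.*

The theorem makes no nondegeneracy assumption, and it identifies the whole space of visible tensors at each order. It has the following consequences.

**Corollary 5.** *Under Condition 1, the following statements hold.*

- *(a) The polynomial generative exponent equals the generative exponent.*
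- *(b) Let $z'$ be an orthogonal projection of $z$, and let $h,K$ be as in Theorem 4. If $\mathsf E[h(z)P(z')y^k]=0$ for all polynomials $P$ and all $0\le k\le K$, then $\mathsf E[h(z)\mid y,z']=0$.*
- *(c) There is a finite $K'(q,r)$ such that, for polynomials $g_1,g_2$ of degree at most $q$, the variables $g_1(z)$ and $g_2(z)$ have the same law whenever their first $K'$ moments agree.*

Part (b) shows that the generative leap of [DLB25] is unchanged if only polynomial transformations are allowed. Part (c) shows that laws of Gaussian polynomials are determined by their moments within their own class.

## 5 Analysis of the Number of Powers

Theorem 4 gives no value for $K$. We now provide explicit bounds.

**Theorem 6.** *Assume Conditions 1 and 2. If $r=1$, then*
$$
\kappa_m(g)\le m+\tfrac12(q-1)^2 .
$$
*For general $r$, we have $\kappa_m(g)\le m(q-1)^r+\frac32(q-1)^{2r}$.*

For fixed $r$ and $m=1$, the exponent of $q$ is optimal up to a factor of two.

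**Theorem 7.** *The following lower bounds hold.*

- *(a) For $r=1$ and odd $q\ge3$, there is an odd link of degree at most $q$ with generative exponent one and $\kappa_1(g)\ge q$.*
- *(b) For every $r$ and even $q\ge4$, there is a link satisfying Condition 2 with generative exponent one and $\kappa_1(g)\ge\binom{q/2+r-2}{r}$.*

In Proposition 1, links of degree at most two need only $k=1$. The two theorems therefore give the following bounds on its constant.

**Corollary 8.** *For $q\ge3$, we have $q-1\le C_q\le 2+\frac12(q-1)^2$. Moreover, $C_3=3$.*

At second order, positivity gives a better estimate.

**Proposition 9.** *If $r=1$, then $\mathcal S_2\ne\{0\}$ and $\kappa_2(g)\le Cq$ for an absolute constant $C$.*

The remaining gap in Corollary 8 thus comes only from links that are not even.

We now return to gradient descent. Consider the network $f(x)=a^\top\sigma(Wx)$ of fixed width, with activation $\sigma(u)=\sum_{k=1}^L\sigma_ku^k$ and all $\sigma_k\ne0$. The vector $a$ is fixed and has at least $L$ distinct nonzero entries. Starting from $W_0=0$, take two gradient steps of fixed size $\eta>0$ on the loss $-\frac1n\sum_iy_if(x_i)$. Both steps use the same $n$ independent samples from (1).

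**Theorem 10.** *Suppose that $\mathsf E[zy]=0$, and let $n,d\to\infty$ with $d/n\to\phi\in(0,\infty)$. Then $W_2U$ converges in probability to a deterministic matrix whose row space is $\mathcal S_1^{(L)}$. This row space equals $\mathcal S_1$ if and only if $L\ge\kappa_1(g)$.*

A single activation of degree $K(q,r,1)$ therefore exposes all of $\mathcal S_1$ for every such target. For single-index targets of degree at most $q$, with $q\ge3$, any $L\geq 1+(q-1)^2/2$ suffices, and $L\ge q-1$ is necessary in the worst case.

## 6 Conclusion

We showed that label powers are as expressive as arbitrary label transformations on all polynomial multi-index targets. For single-index targets, the number of powers needed is polynomial in the degree.

Three quantitative questions remain open. We have not closed the gap between $q$ and $q^2$ in Corollary 8. For multi-index links that violate Condition 2, our bound is finite but not explicit. Finally, we prove that a correlation is nonzero without bounding its size, so we do not obtain explicit constants in the sample complexity.

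## A Useful Lemmas

This section states the three published results used to prove Theorem 3.

Let $\Delta(t,s)$ be a nonzero polynomial. A *Nilsson function* for $\Delta$ is a multivalued holomorphic function on $\mathbb C^2\setminus\{\Delta=0\}$ with the following properties.

- (N1) Its branches at a point span a finite-dimensional space.
- (N2) On each simply connected semialgebraic subset, each branch is bounded by $C(1+|t|+|s|+|\Delta|^{-1})^C$.
- (N3) On any algebraic curve in $\mathbb C^2\setminus\{\Delta=0\}$, the monodromy around a puncture has roots of unity as its eigenvalues. This includes punctures at infinity.

Linear combinations of branches of Nilsson functions are again Nilsson functions.

**Lemma 11** (Regularity and monodromy of periods [Nil65, Del70, Kat70]). *For real polynomials $g,h$ on $\mathbb R^r$, let*
$$
V(t,s)=\int h(z)\mathbf 1\{g(z)>t,\ \|z\|^2\le2s\}\,dz .
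$$
*There is a nonzero real polynomial $\Delta$ such that, on each component of $\mathbb R^2\setminus\{\Delta=0\}$, the function $V$ is a branch of a Nilsson function for $\Delta$.*

The cited theorems apply because $V$ integrates the algebraic form $h\,dz$ over a compact chain with boundary in $\{g=t\}\cup\{\sum_j z_j^2=2s\}$. Away from an algebraic curve, these hypersurfaces and chains form locally trivial families. Thus $V$ is a period of the Gauss–Manin connection on relative cohomology.

Call a function of large $w$ *log-Puiseux* if it is a polynomial in $\log w$ whose coefficients are convergent Puiseux series in $1/w$, with finitely many positive powers of $w$.

**Lemma 12** ([CLR00, CM11]). *If $f(w,v)$ is globally subanalytic and integrable in $v$ for each real $w$, then $\int f(w,v)\,dv$ is log-Puiseux for large $w$.*

Globally subanalytic functions are closed under products. They include semialgebraic functions and the exponential restricted to a compact interval.

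**Lemma 13** (Relative Watson lemma [MR92]). *Let $1\le k<k'$. Let $I$ be an open interval with $\pi/k<|I|<2\pi$, covered by finitely many open subintervals $I'$. Let $f_{I'}$ be holomorphic for $\arg w\in I'$ and large $|w|$. Suppose that*
$$
f_{I'}=O(e^{-c|w|^k}),\qquad f_{I'}-f_{I''}=O(e^{-c|w|^{k'}})\ \text{ on overlaps}.
$$
*Then, on each closed subsector, $f_{I'}=O(e^{-c'|w|^{k'}})$ for some $c'>0$. If the functions agree exactly on overlaps, they vanish identically.*

## B Proof of Theorem 3

Let $V$ be $(2\pi)^{-r/2}$ times the sum of the functions in Lemma 11 for the pairs $(g_i,h_i)$. It vanishes for $s\le0$. Since $e^{-\|z\|^2/2}=\int_{\|z\|^2/2}^\infty e^{-s}ds$, Fubini's theorem gives
$$
F(t)=\int_{\mathbb R}V(t,s)e^{-s}\,ds .
$$
Let $\Delta$ be the product of $s$ and the polynomials supplied by Lemma 11. We will move the integral into the upper half-plane and then use that $F$ is real.

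**Singularities.** By Puiseux's theorem, there is an integer $N$ such that every root $s_i(w)$ of $\Delta(w^N,\cdot)$ is meromorphic at $w=\infty$. Let $\Theta\subset w\,\mathbb C[w]$ be the finite set of polar parts of these roots. It contains $0$.

Choose $R\ge2$ so large that, for each $\theta\in\Theta$ and each root, one of the following holds as $w\to\infty$:
$$
\lim|s_i-\theta|<R/4,\qquad\text{or}\qquad s_i-\theta\sim bw^k\ \text{ with } k\ge1,\ \ 2/R<|b|<R/2. \tag{2}
$$
Fix $\alpha\in(0,\pi/2)$ that differs modulo $\pi$ from the argument of every coefficient $b$ in (2). The next lemma is proved in Section C.

**Lemma 14.** *Let $\theta\in\Theta$ and let $\Psi$ be a Nilsson function for $\Delta$. Put $\Phi(w,u)=\Psi(w^N,\theta(w)+u)$, with the branch chosen continuously in large real $w$ and along the path of integration.*

- *(a) The integral of $\Phi(w,u)e^{-u}$ over a fixed arc of $|u|=R$ is log-Puiseux.*
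- *(b) For any log-Puiseux function $B$, the function*
$$
A(w)=B(w)+\int_{Re^{i\alpha}}^{\infty e^{i\alpha}}\Phi(w,u)e^{-u}\,du \tag{3}
$$
*either vanishes for all large $w$, or satisfies $A(w)\sim\gamma w^a(\log w)^j$ for some $\gamma\in\mathbb C\setminus\{0\}$, $a\in\mathbb Q$ and integer $j\ge0$.*

**Moving the Contour.** Let $w$ be large and real. Let $\Theta_+$ consist of those $\theta\in\Theta$ that have real coefficients or satisfy $\operatorname{Im}\theta(w)\to+\infty$. Define the discs and half-lines
$$
D_\theta=\{s:|s-\theta(w)|\le R\},\qquad L_\theta=\theta(w)+e^{i\alpha}[R,\infty).
$$
The discs contain all the roots. For $\theta\ne\theta'$, the choice of $\alpha$ gives $|\operatorname{Im}(e^{-i\alpha}(\theta-\theta'))|\to\infty$. Hence the sets $D_\theta\cup L_\theta$ are pairwise disjoint. Only discs with real $\theta$ meet the real axis, and discs with $\theta\notin\Theta_+$ lie below it.

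Remove the sets $D_\theta\cup L_\theta$, for $\theta\in\Theta_+$, from the open upper half-plane. The remaining components are simply connected and contain no roots. There is one component above each interval of $\mathbb R\setminus\bigcup_\theta D_\theta$.

On the leftmost interval, $V=0$. From each other interval, $V(w^N,\cdot)$ continues analytically to the component above it. There it has polynomial growth, and $\operatorname{Re}s\ge c|s|$ for large $|s|$. Cauchy's theorem therefore moves the integral over the interval onto the rest of the boundary, which consists of circular arcs and half-lines $L_\theta$.

This configuration moves continuously with $w$, and its combinatorial type is constant for large $w$. Collecting the terms attached to each $\theta$ gives
$$
F(w^N)=\sum_{\theta\in\Theta_+}e^{-\theta(w)}A_\theta(w), \tag{4}
$$
where $A_\theta$ has the form (3), with $\Psi$ an integer combination of branches of the pieces of $V$. Its term $B$ consists of the arc integrals and, when $\theta$ is real, the integral
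$$
\int_{-R}^RV(w^N,\theta(w)+u)e^{-u}\,du .
$$
The arc integrals are log-Puiseux by Lemma 14(a). The last integral is log-Puiseux by Lemma 12, applied in the variables $v=(z,u)$. Thus Lemma 14(b) applies to every $A_\theta$.

**The Dominant Term.** Discard the terms of (4) that vanish for large $w$. If none remain, $F$ is eventually zero. Otherwise, each remaining term has modulus asymptotic to a positive multiple of
$$
\rho_\theta(w)=e^{-\operatorname{Re}\theta(w)}w^{a_\theta}(\log w)^{j_\theta}.
$$
Any two of these functions are equal, or one is negligible relative to the other. Let $\rho$ be the largest, and let $\Theta_*$ be the set of $\theta$ attaining it. Then
$$
F(w^N)/\rho(w)=\sum_{\theta\in\Theta_*}\gamma_\theta e^{-i\operatorname{Im}\theta(w)}+o(1),\qquad\gamma_\theta\neq0.
$$
The elements of $\Theta_*$ have the same real part, so their imaginary parts are distinct polynomials without constant term. Since $F$ is real,
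$$
\sum_{\theta\in\Theta_*}\gamma_\theta e^{-i\operatorname{Im}\theta(w)}-\sum_{\theta\in\Theta_*}\overline{\gamma_\theta}\,e^{i\operatorname{Im}\theta(w)}\longrightarrow0. \tag{5}
$$

Suppose that some $\theta_0\in\Theta_*$ is not real. Multiply (5) by $e^{i\operatorname{Im}\theta_0(w)}$ and average over $w\in[T,2T]$. For a nonconstant real polynomial $P$, the average of $e^{iP}$ tends to zero as $T\to\infty$, by integration by parts. The phase $\operatorname{Im}\theta_0-\operatorname{Im}\theta$ is nonconstant unless $\theta=\theta_0$. Every phase $\operatorname{Im}\theta_0+\operatorname{Im}\theta$ tends to $+\infty$, because $\Theta_*\subseteq\Theta_+$. We obtain $\gamma_{\theta_0}=0$, a contradiction.

Hence $\Theta_*$ consists of one real polynomial, and $F(w^N)/\rho(w)$ converges to a nonzero real number. ∎

## C Proof of Lemma 14

We first expand $A$ in an asymptotic series. We then show that $A$ vanishes if this series does. Replacing $w$ by a positive integer power of $w$ does not affect the claims, and we do so when needed.

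**A Domain Without Singularities.** Let $k_1<\dots<k_p$ be a nonempty list of positive integers that contains all exponents $k$ in (2). Choose $\delta>0$ so that $\alpha<\pi/2-\delta$ and every $\arg b$ differs from $\alpha$ by more than $2\delta$ modulo $2\pi$.

Regard $w$ and $u$ as points on the Riemann surface of the logarithm. *Ring $\ell$* is the set $|w|^{k_\ell}/R\le|u|\le R|w|^{k_\ell}$. Let $\mathcal D$ consist of the pairs with $|w|>w_0$ and $|u|>R/2$ such that
$$
|\arg u-k_\ell\arg w-\alpha|<\delta\quad\text{whenever $u$ lies in ring $\ell$}. \tag{6}
$$
For large $w_0$, the rings are disjoint and lie outside $|u|\le 2R$. For fixed $w$ and $|u|$, the allowed values of $\arg u$ form a nonempty interval. Hence the open set $\mathcal D$, and each of its fibers over $w$, is simply connected. It contains the path in (3) for real $w$.

By (2), on $\mathcal D$ the point $\theta(w)+u$ stays at distance at least $c$ from every root. Thus $|\Delta|\ge c|w|^{-C}$ there, and $\Phi$ extends holomorphically to $\mathcal D$. Any part of $\mathcal D$ with bounded arguments is covered by finitely many lifts of simply connected semialgebraic sets. Property (N2) gives
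$$
|\Phi(w,u)|\le C|wu|^C\qquad\text{for bounded }\arg w,\ \arg u. \tag{7}
$$

**The Inner Expansion.** For $|u|<|w|^{k_1}/R$, the arguments are unrestricted. By (N3), after replacing $w$ by a power, the monodromy $w\mapsto e^{2\pi i}w$ at fixed $u$ is unipotent. Hence
$$
\Phi=\sum_{j\le J}(\log w)^j\Phi_j,
$$
with each $\Phi_j$ single-valued in $w$. Each $\Phi_j$ is a finite combination of the functions $\Phi(e^{2\pi il}w,u)$, with coefficients polynomial in $\log w$. It therefore also satisfies (7), and has a pole of bounded order at $w=\infty$.

Cauchy's estimate on the circle $|w|=C_0|u|^{1/k_1}$, for a large constant $C_0$, now gives
$$
\Phi(w,u)=\sum_{n\ge0}\sum_{j\le J}w^{a_0-n}(\log w)^j\psi_{n,j}(u),\qquad
|\psi_{n,j}(u)|\le C|u|^C\big(C_0|u|^{1/k_1}\big)^n. \tag{8}
$$
This holds for $|w|>C_0|u|^{1/k_1}$ and bounded $\arg u$. Integrating over an arc of $|u|=R$ proves part (a).

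**The Asymptotic Series.** After adjusting the power of $w$ and the constants, we may also write $B=\sum_{n,j}B_{n,j}w^{a_0-n}(\log w)^j$ with $|B_{n,j}|\le CC_0^n$. Define
$$
\gamma_{n,j}=B_{n,j}+\int_{Re^{i\alpha}}^{\infty e^{i\alpha}}\psi_{n,j}(u)e^{-u}du,\qquad T=\Big(\frac{|w|}{2C_0}\Big)^{k_1}.
$$
Let $A_0(w)$ be (3) with the integral stopped at $Te^{i\alpha}$. This is defined for complex $w$ as well. For an integer $M\le cT$, with $c$ small, consider the remainder
$$
A_0(w)-\sum_{n<M}\sum_{j\le J}\gamma_{n,j}w^{a_0-n}(\log w)^j. \tag{9}
$$
We bound its two parts, uniformly for bounded $\arg w$.

- The terms with $n<M$ contribute integrals over $|u|\ge T$. The function $v^{C+n/k_1}e^{-v\cos(\alpha)/2}$ decreases for $v\ge T$, and $C_0T^{1/k_1}=|w|/2$. By (8), their sum is $O(e^{-c|w|^{k_1}})$.
- The terms with $n\ge M$ contribute at most
$$
C|w|^{a_0}(\log|w|)^J\bigg[\Big(\frac{C_0}{|w|}\Big)^M+\int_R^Tv^C\Big(\frac{C_0v^{1/k_1}}{|w|}\Big)^Me^{-v\cos\alpha}\,dv\bigg].
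$$
The bracket is $O(|w|^{-M})$ for fixed $M$. It is also $O(2^{-M})$ uniformly in $M$.

For real $w$, (7) gives $A-A_0=O(e^{-cw^{k_1}})$. If some $\gamma_{n,j}\ne0$, take the least such $n$ and then the largest such $j$. Using $M=n+1$ in (9) gives $A\sim\gamma_{n,j}w^{a_0-n}(\log w)^j$, as claimed.

If all $\gamma_{n,j}$ vanish, taking $M=\lfloor cT\rfloor$ gives
$$
A_0(w)=O(e^{-c|w|^{k_1}})\qquad\text{for bounded }\arg w. \tag{10}
$$

**Crossing the Rings.** It remains to show that (10) forces $A=0$. For $1\le\ell\le p$, define
$$
I_\ell=\{\varphi:|\alpha+k_\ell\varphi|<\pi/2+\delta/4\},\qquad \mathcal K=\{u:|\arg u|\le\pi/2-\delta/2\}.
$$
Then $0\in I_\ell$, $\pi/k_\ell<|I_\ell|<2\pi$, and $\overline{I_{\ell+1}}\subset I_\ell$. On the cone $\mathcal K$, we have $|e^{-u}|\le e^{-c|u|}$.

For $\ell<p$, cover $I_\ell$ by finitely many short intervals. On each one, choose a constant $\lambda$ of modulus $1/(2R)$ such that $\lambda w^{k_{\ell+1}}\in\mathcal K$. This point lies between rings $\ell$ and $\ell+1$. Set
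$$
A_\ell(w)=B(w)+\int_{Re^{i\alpha}}^{\lambda w^{k_{\ell+1}}}\Phi(w,u)e^{-u}du,
$$
integrating within the fiber of $\mathcal D$. The value does not depend on the path and is holomorphic in $w$. Define $A_p$ in the same way with endpoint $+\infty$. It is a single holomorphic function, and it equals $A$ for real $w$ by Cauchy's theorem.

These functions satisfy two estimates.

1. Two determinations of $A_\ell$ differ by an integral over an arc in $\mathcal K$ of radius $|w|^{k_{\ell+1}}/(2R)$. By (7), the difference is $O(e^{-c|w|^{k_{\ell+1}}})$.
2. If $\arg w\in I_\ell$, the window (6) in ring $\ell$ meets $\mathcal K$. The endpoints of $A_{\ell-1}$ and $A_\ell$ can then be joined, within $\mathcal K$ and the fiber, by boundedly many radial segments and arcs on which $|u|\ge c|w|^{k_\ell}$. Hence $A_\ell-A_{\ell-1}=O(e^{-c|w|^{k_\ell}})$.

Suppose that $A_{\ell-1}=O(e^{-c|w|^{k_\ell}})$ on $I_\ell$. This holds for $\ell=1$ by (10). The second estimate gives the same bound for $A_\ell$. If $\ell<p$, the first estimate and Lemma 13 improve it to $O(e^{-c|w|^{k_{\ell+1}}})$ on $I_{\ell+1}$.

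By induction, $A_p=O(e^{-c|w|^{k_p}})$ on $I_p$. The last statement of Lemma 13 gives $A_p=0$, and hence $A=0$. ∎

## D Proof of Theorem 4

**Vanishing Moments.** For polynomials $g_i,h_i$ as in Theorem 3, define the signed measure
$$
\nu(E)=\sum_i\mathsf E\big[h_i(z)\mathbf 1\{g_i(z)\in E\}\big].
$$
We claim that $\nu=0$ if all its moments vanish.

Put $F_+(t)=\nu((t,\infty))$ and $F_-(t)=\nu((-\infty,-t))$. These functions are bounded, and Theorem 3 applies to both. For $k\ge1$,
$$
\int t^k\,d\nu=k\int_0^\infty t^{k-1}\big(F_+(t)+(-1)^kF_-(t)\big)\,dt .
$$
Suppose that $F_+$ and $F_-$ are not both eventually zero. For one parity of $k$, the factor $F_++(-1)^kF_-$ has a strict constant sign beyond some $t_0\geq1$. The integral over $[0,t_0]$ is $O(t_0^k)$. The integral over $[t_0,\infty)$ has modulus at least $c(2t_0)^{k-1}$, as seen by restricting it to $[2t_0,3t_0]$. Large moments of that parity are then nonzero, a contradiction.

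Thus $\nu$ has compact support, and the Weierstrass theorem gives $\nu=0$.

**A Uniform Number of Powers.** Each moment $\mathsf E[hg^k]$ is a polynomial in the coefficients of $g$ and $h$. By Hilbert's basis theorem, the ideal generated by these polynomials is generated by those with $k\le K$, for some $K=K(q,r,m)$. If these vanish at $(g,h)$, all moments vanish. The claim then gives $\mathsf E[h\mid g]=0$.

**The Noise.** By independence,
$$
\mathsf E[hy^k]=\sum_{j\le k}\binom kj\,\mathsf E[hg^j]\,\mathsf E[\xi^{k-j}]. \tag{11}
$$
This system is triangular with unit diagonal. So the moments with $y$ vanish up to a given order exactly when those with $g$ do. Also, $\mathsf E[h\mid g]=0$ implies $\mathsf E[h\mid g,\xi]=0$, and hence $\mathsf E[h\mid y]=0$. This proves the forward implication, and the converse is immediate.

Finally, let $H$ be a symmetric tensor and put $h=\langle H,\mathrm{He}_m\rangle$, which has mean zero. Then $H\perp\mathcal S_m^{(K)}$ means that $\mathsf E[hy^k]=0$ for $k\le K$, and $H\perp\mathcal S_m$ means that $\mathsf E[h\mid y]=0$. The two spaces are therefore equal. By (11), none of the spaces $\mathcal S_m^{(k)}$ depends on the noise. ∎

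## E Proof of Corollary 5

Part (a) follows from $\mathcal S_m^{(\infty)}=\mathcal S_m$.

For part (b), $\mathsf E[hy^k\mid z']$ is a polynomial in $z'$ that is orthogonal to all polynomials, so it is zero. For each fixed value of $z'$, apply Theorem 4 to $g$ and $h$ as polynomials in the remaining coordinates.

For part (c), apply the claim in Section D to the pairs $(g_1,1)$ and $(g_2,-1)$. Then apply Hilbert's basis theorem to the polynomials $\mathsf E[g_1^k]-\mathsf E[g_2^k]$. ∎

## F Proof of Theorem 6

Let $h$ have degree at most $m$, and suppose that $\mathsf E[hg^k]\ne0$ for some $k$. By Theorem 4 and (11), it suffices to bound the least such index, which we call $k_0$.

For a polynomial $f$, define the formal series $\langle f\rangle=\sum_{k\ge0}\mathsf E[fg^k]t^k/k!$. Differentiation and Gaussian integration by parts give
$$
\partial_t\langle f\rangle=\langle gf\rangle,\qquad\langle f\,\partial_ig\rangle=t^{-1}\langle z_if-\partial_if\rangle. \tag{12}
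$$

**Reduction to a Finite Basis.** By Condition 2 and Euler's identity, the forms $\partial_ig_q$ have no common nonzero root. Thus $\mathbb C[z]/(\partial_1g_q,\dots,\partial_rg_q)$ has dimension $\mu=(q-1)^r$. Choose a monomial basis $e_1=1,e_2,\dots,e_\mu$, with degrees $d_a$. For $r=1$, we have $d_a=a-1$.

By induction on the degree, every $f$ of degree at most $n$ can be written as
$$
f=\sum_{d_a\le n}c_ae_a+\sum_if_i\,\partial_ig,\qquad\deg f_i\le n-q+1 .
$$
Replace $f_i\partial_ig$ by $t^{-1}(z_if_i-\partial_if_i)$. This lowers the degree bound in $z$ by $q-2$. Repeating the step yields an expression $[f]$ with $\langle[f]\rangle=\langle f\rangle$. It is a combination of terms $t^{-j}e_a$ with $j\geq0$, whose *weight* $d_a+j(q-2)$ is at most $n$.

Let $\mathcal J=\mathbb C[z]/(\partial_1g_q-z_1,\dots,\partial_rg_q-z_r)$. On leading terms, the reduction replaces $\partial_ig_q$ by $t^{-1}z_i$. Hence the weight-$n$ part of $[f]$, evaluated at $t=1$, equals the degree-$n$ part of $f$ in $\mathcal J$. In particular, the $e_a$ span $\mathcal J$. The equations defining $\mathcal J$ have no solutions at infinity, so Bézout's theorem gives $\dim\mathcal J=\mu$. The $e_a$ are therefore a basis.

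The algebra $\mathcal J$ is the product of its local rings at the solutions of $\nabla g_q(z)=z$. The local ring at the origin is $\mathbb C$, since $q\ge3$. By Condition 2, $g_q$ is invertible in all the others. Consequently,
$$
f\in\mathcal J,\quad f\ne0,\quad g_qf=0\qquad\Longrightarrow\qquad f(0)\neq0. \tag{13}
$$

**A Combination of Order Zero.** Put $t=\tau^{q-2}$, and extend $\langle\cdot\rangle$ linearly to $E=\bigoplus_a\mathbb C((\tau))e_a$. Define
$$
D\Big(\sum_aP_ae_a\Big)=\sum_a\big((\partial_tP_a)e_a+P_a[ge_a]\big),\qquad\mathcal L=\bigoplus_a\mathbb C[[\tau]]\,\tau^{d_a}e_a .
$$
By (12), $\langle Dv\rangle=\partial_t\langle v\rangle$. Identify $\mathcal L/\tau\mathcal L$ with $\mathcal J$ through $\tau^{d_a}e_a\mapsto e_a$.

Note that $\tau^q\partial_t=\tau^3\partial_\tau/(q-2)$, and that $[ge_a]$ has weight at most $q+d_a$. Thus $\tau^qD$ preserves $\mathcal L$ and acts on $\mathcal J$ as multiplication by $g_q$. For $v\in\mathcal L$, the constant term of $\langle v\rangle$ is the value at the origin of its image in $\mathcal J$.

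Let $v_j=D^j[h]$, and let $\mathcal M\subseteq E$ be the span of all the $v_j$ over $\mathbb C((\tau))$. It is $D$-invariant and has a basis $v_0,\dots,v_{\rho-1}$ with $\rho\le\mu$. Put $\Lambda=\mathcal M\cap\mathcal L$. Then $\Lambda/\tau\Lambda$ is a subspace of $\mathcal J$ that is invariant under $g_q$.

Since $\langle h\rangle\ne0$, we have $\langle\Lambda\rangle=\tau^b\,\mathbb C[[\tau]]$ for some $b\ge0$. The coefficient of $\tau^b$ in $\langle v\rangle$ defines a nonzero functional on $\Lambda/\tau\Lambda$. It vanishes on the image of $g_q$, because
$$
\langle\tau^qDv\rangle=\frac{\tau^3\partial_\tau\langle v\rangle}{q-2}.
$$
Multiplication by $g_q$ therefore has a nontrivial kernel on $\Lambda/\tau\Lambda$. By (13), there is an $\omega\in\Lambda$ such that $\langle\omega\rangle$ has order exactly zero in $\tau$.

**Counting Orders.** Write $\omega=\sum_{j<\rho}c_jv_j$, and use coordinates in the basis $\tau^{d_a}e_a$. The operator $D$ raises weights by at most $q$. Hence the $a$-th coordinate of $v_j$ is a combination of the powers $\tau^{-l}$ with $d_a\le l\le m+jq$.

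Choose a set $\mathcal A$ of $\rho$ coordinates on which the determinant of $v_0,\dots,v_{\rho-1}$ is nonzero. This determinant has order at most $-\sum_{a\in\mathcal A}d_a$. The coordinates of $\omega$ have nonnegative order, so Cramer's rule gives
$$
\operatorname{ord}c_j\ge\sum_{a\in\mathcal A}d_a-\sum_{0\le i<\rho,\ i\ne j}(m+iq).
$$
Also, $\langle v_j\rangle=\partial_t^j\langle h\rangle$ has order at least $(q-2)(k_0-j)$. Some term of $\langle\omega\rangle=\sum_jc_j\langle v_j\rangle$ must have order at most zero. For that $j$,
$$
(q-2)k_0\le(\rho-1)m+q\binom\rho2-2j-\sum_{a\in\mathcal A}d_a .
$$
Using $\rho\le\mu$ and $q\le3(q-2)$ gives $k_0\le m\mu+\frac32\mu^2$.

For $r=1$, we have $\sum_{a\in\mathcal A}d_a\ge\binom\rho2$ and $\rho\le q-1$. The right-hand side is then at most $(q-2)\big(m+\frac12(q-1)^2\big)$. ∎

## G Proof of Theorem 7

**Part (a).** Odd polynomials of degree at most $q$ form a space of dimension $(q+1)/2$. The map
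$$
g\mapsto\big(\mathsf E[zg],\ \mathsf E[zg^3],\ \dots,\ \mathsf E[zg^{q-2}]\big)\in\mathbb R^{(q-1)/2}
$$
is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $g\ne0$. For even $k$, we have $\mathsf E[zg^k]=0$ by symmetry. Thus $\mathcal S_1^{(q-1)}=\{0\}$, while $\mathcal S_1\ne\{0\}$ by Proposition 1.

**Part (b): One Variable.** Let $Z\sim\mathsf N(0,1)$. For $a\in\{0,2,\dots,q-2\}$, define the formal series
$$
I_a(t)=\sum_k\mathsf E[Z^{a+qk}]\frac{t^k}{k!}=\sum_kb_kp_a(k)t^k .
$$
Here $b_k=(qk-1)!!/k!$, and $p_a(k)=(qk+1)(qk+3)\cdots(qk+a-1)$ has degree $a/2$. We claim that these series are linearly independent over $\mathbb R[t]$.

A nontrivial relation of degree $n$ would give $\sum_{i\le n}b_{k+n-i}P_i(k+n-i)=0$ for all $k\ge0$, with $\deg P_i<q/2$ and $P_n\ne0$. Divide by $b_k$ and use $b_{k+1}/b_k=p_q(k)/(k+1)$. This expresses $P_n$ as $p_q$ times a rational function whose poles are negative integers. But $p_q$ has $q/2$ distinct roots in $(-1,0)$, so $P_n=0$, a contradiction.

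**Part (b): Products.** We show by induction on $j$ that, for every $n$, there are positive $c_1,\dots,c_j$ with $c_{l+1}\le2^{-q}c_l$ for which the series
$$
t^i\prod_{l\le j}I_{\beta_l}(c_lt),\qquad0\le i\le n,\quad\beta_l\in\{0,2,\dots,q-2\}, \tag{14}
$$
are linearly independent over $\mathbb R$. This is clear for $j=0$.

The independent series $t^iI_a(t)$, with $i\le n$, span a space that has a basis $f_s=t^s+O(t^{s+1})$ with distinct orders $s$. Let $n'$ be the largest order, and choose $c_1,\dots,c_{j-1}$ by the induction hypothesis for $n'$. As $c_j\to0$, we have $c_j^{-s}f_s(c_jt)\to t^s$ coefficientwise. Linear independence is witnessed by a nonzero finite minor, so it persists for small $c_j$. This proves the claim for $j$.

**Part (b): The Link.** Take $j=r$ and $n=0$ in (14), and set $g_0=\sum_lc_lz_l^q$. Suppose that $\nabla g_0(z)=\lambda z$ with $z\ne0$. Then $\lambda\ne0$, and each nonzero coordinate satisfies $|z_l|^{q-2}=|\lambda|/(qc_l)$. One term of $\sum_lz_l^2$ exceeds the sum of the others in modulus, so $qg_0(z)=\lambda\sum_lz_l^2\ne0$. Hence $g_0$ satisfies Condition 2.

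Let $\mathcal H$ be spanned by the monomials $z^\beta/z_1$, where all $\beta_l$ are even, $\beta_1\ge2$ and $|\beta|\le q-2$. Its dimension is $M=\binom{q/2+r-2}{r}$. By (14), the linear map $h\mapsto(\mathsf E[z_1hg_0^k])_{k\geq0}$ is injective on $\mathcal H$, and finitely many $k$ suffice for this. Moreover,
$$
\mathsf E[z_1(g_0+\varepsilon h)^k]=\varepsilon k\,\mathsf E[z_1hg_0^{k-1}]+O(\varepsilon^2).
$$
By compactness, we can fix $\varepsilon>0$ so that $g_0+\varepsilon h$ has generative exponent one for every $h$ in the unit sphere of $\mathcal H$.

The map $h\mapsto(\mathsf E[z_1(g_0+\varepsilon h)^k])_{1\le k<M}$ is odd, as seen by changing the sign of $z_1$. By the Borsuk–Ulam theorem, it vanishes at some unit $h$. The link $g=g_0+\varepsilon h$ is even in each of $z_2,\dots,z_r$, so $\mathcal S_1^{(M-1)}=\{0\}$. Its leading form is $g_0$, and $\kappa_1(g)\ge M$. ∎

## H Proof of Proposition 9

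We use the weighted Markov inequality [Fre77, LL01]: every polynomial $P$ of degree at most $q$ satisfies
$$
\big\|(Pe^{-z^2/2})'\big\|_\infty\le C\sqrt q\,\big\|Pe^{-z^2/2}\big\|_\infty .
$$
For even $k$, put $f(z)=(g(z)-g(0))e^{-z^2/(2k)}$, and rescale $g$ so that $\|f\|_\infty=1$. A change of variables gives $\|f'\|_\infty\le C\sqrt{q/k}$. This is at most $1/10$ for some even $k=O(q)$.

Since $f(0)=0$, we have $|f|\le0.1$ on $[-1,1]$, and a maximizer $z_*$ of $|f|$ satisfies $|z_*|\ge10$. Also, $|f|\ge0.9$ on $[z_*-1,z_*+1]$. Therefore
$$
\sqrt{2\pi}\;\mathsf E\big[(z^2-1)(g(z)-g(0))^k\big]=\int(z^2-1)f(z)^k\,dz\ge160\,(0.9)^k-2\,(0.1)^k>0 .
$$
Expanding the power and using (11) gives $\mathcal S_2^{(k)}=\mathbb R$. ∎

## I Proof of Theorem 10

Let $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ collect the samples, and define
$$
\hat\beta_0=\tfrac1nX^\top\mathbf y,\qquad\hat\beta_k=\tfrac1nX^\top\big(\mathbf y\odot(X\hat\beta_0)^{\odot k}\big).
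$$
The first step gives $W_1=\eta\sigma_1a\hat\beta_0^\top$. Expanding $\sigma'$ in the second step gives
$$
W_2=\sum_{k=0}^{L-1}c_k\,a^{\odot(k+1)}\hat\beta_k^\top,
$$
where $c_0=2\eta\sigma_1$ and $c_k=\eta(k+1)\sigma_{k+1}(\eta\sigma_1)^k$ for $k\ge1$. All $c_k$ are nonzero. The vectors $a^{\odot(k+1)}$ are linearly independent, by the Vandermonde determinant.

This type of expansion, and the limit (15) for sums of single-index models, are due to [MH26]. We prove the limit for general links.

Let $Z=XU$, and let $X_\perp$ contain the remaining $d-r$ coordinates of the inputs. It is independent of $(Z,\mathbf y)$. The vector $v=X_\perp^\top\mathbf y/\|\mathbf y\|$ is standard Gaussian. Gaussian conditioning lets us write
$$
X_\perp v=\frac{\|v\|^2}{\|\mathbf y\|}\,\mathbf y+\|v\|\Big(I-\frac{\mathbf y\mathbf y^\top}{\|\mathbf y\|^2}\Big)\gamma,
$$
with $\gamma\sim\mathsf N(0,I_n)$ independent of $(Z,\mathbf y,v)$. It follows that
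$$
X\hat\beta_0=Z\delta_n+\phi_n\mathbf y+s_n\gamma,
$$
where $\delta_n=Z^\top\mathbf y/n\to0$, $\phi_n\to\phi$ and $s_n\to(\phi\,\mathsf E y^2)^{1/2}$ in probability. Expand the $k$-th power and apply the law of large numbers to each term. We obtain
$$
U^\top\hat\beta_k\to\mathsf E\big[zy(\phi y+G)^k\big]=\sum_{j\le k}\binom kj\phi^j\,\mathsf E[G^{k-j}]\,\mathsf E[zy^{j+1}] \tag{15}
$$
in probability, where $G\sim\mathsf N(0,\phi\,\mathsf Ey^2)$ is independent of $(z,y)$.

The system (15) is triangular, with nonzero diagonal entries $\phi^k$. Its limits for $0\le k<L$ therefore span $\mathcal S_1^{(L)}$, which is the row space of the limit of $W_2U$. The last claim follows from the definition of $\kappa_1(g)$. ∎
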